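\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calN}{\mathcal N}
\newcommand{\calO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\thetahat}{\widehat\theta}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Self-Consistent Perturbations for Linear Bandits:\\
The Exact Leading Term of the Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
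\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of adversarial linear bandits, including its leading constant. For rewards in $[-1,1]$ and the worst action set in $\R^d$, it equals
\[
 (1+o(1))\,(d-1)\sqrt{\tfrac T2\log(T/d^2)}
\]
as $T/d^2\to\infty$, uniformly over $d\ge2$. A Follow-the-Perturbed-Leader (FTPL) algorithm achieves this bound on every action set, and no algorithm does better on a translated Euclidean ball.

The algorithm uses a \emph{self-consistent} perturbation: the unique Gaussian whose Fisher information equals the Hessian of the potential it induces, plus a multiple of the identity. This Gaussian depends only on the current score. Its reward estimator is essentially the reward times the perturbation, so geometric resampling is not needed. The lower bound combines a geometrically growing signal with a van Trees inequality along a data-dependent direction.
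\end{abstract}

\section{Introduction}

An adversarial linear bandit is a game of $T$ rounds on an action set $\calA\subset\R^d$. In each round, the learner selects $a_t\in\calA$ without knowing the reward vector $\theta_t$, and sees only the reward of $a_t$. Exponential weights has regret $\calO(d\sqrt{T\log T})$ on every action set \citep{bubeck,hazan}, and some action sets force regret $\Omega(d\sqrt T)$ \citep{dani,shamir}. For prediction with expert advice, even the asymptotically optimal constant is classical \citep{cesa}. To our knowledge, the corresponding constant for linear bandits has not been identified in any dimension.

FTPL has only recently reached the $\sqrt T$ rate in this problem. \citet{levy} treat the hypercube and the ball, and \citet{wei} treats general action sets. Wei shows that, on a certain planar set, no fixed perturbation keeps the Hessian of the FTPL potential below a constant multiple of the action covariance. Wei's algorithm avoids this inequality by accumulating all past reward estimators into the perturbation covariance.

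We ask what happens if the perturbation depends on the \emph{current score alone}. Is there a right covariance for each score, and how small can the regret then be? It turns out that there is a canonical choice, and that it restores the missing inequality on every action set. With a suitable cap on its variance, it is minimax optimal up to a factor $1+o(1)$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Pseudo-regret bounds for adversarial linear bandits. $R$ is the radius in Assumption~\ref{ass}, and $o(1)$ refers to $T/d^2\to\infty$.}
\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Reference}&\textbf{Type}&\textbf{Action set}&\textbf{Regret}\\\hline
\citet{dani}&lower bound&worst case&$\Omega(d\sqrt T)$\\\hline
\citet{bubeck}&exponential weights&general&$\calO(d\sqrt{T\log T})$\\\hline
\citet{levy}&FTPL&cube, ball&$\calO(d\sqrt{T\log T})$\\\hline
\citet{wei}&FTPL&general&$\widetilde\calO((d+Rd^{3/4})\sqrt T)$\\\hline
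\textbf{Theorem~\ref{thm:upper}}&FTPL&general&$(1+o(1))(d-1)\sqrt{\frac T2\log(T/d^2)}$\\\hline
\textbf{Theorem~\ref{thm:lower}}&lower bound&translated ball&$(1-o(1))(d-1)\sqrt{\frac T2\log(T/d^2)}$\\\hline
\end{tabular}
\end{table}

To describe the choice, let $\Psi(\Theta,\Sigma)=\E\max_{a\in\calA}\inner{a,\Theta+Z}$ with $Z\sim\calN(0,\Sigma)$. At score $\Theta$, we use the covariance that solves
\begin{equation}\label{eq:sc}
 \Sigma^{-1}=\nabla^2_\Theta\Psi(\Theta,\Sigma)+\kappa I,
\end{equation}
where the scalar $\kappa$ is also determined by $\Theta$.

\begin{theorem}[Main result]\label{thm:main}
Let $V(d,T)$ be the minimax pseudo-regret for rewards in $[-1,1]$, maximized over compact action sets in $\R^d$. For every $\zeta>0$ there is $C_\zeta$ such that, for all $d\ge2$ and $T\ge C_\zeta d^2$,
\[
 1-\zeta\le\frac{V(d,T)}{(d-1)\sqrt{\frac T2\log(T/d^2)}}\le1+\zeta .
\]
The upper bound holds for affine rewards and adaptive adversaries. The lower bound already holds for linear rewards and oblivious adversaries.
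\end{theorem}

The factor $d-1$ counts the directions in which a perturbation matters, since rescaling a score does not change its leader. The theorem also shows that neither intercepts nor adaptivity of the adversary affect the leading term of the worst-case pseudo-regret.

Table~\ref{tab} summarizes earlier bounds. Our results concern regret. We treat \eqref{eq:sc} as solved exactly and claim no improvement in running time. Appendix~\ref{app:related} describes the origins of the tools we use.

\section{Notation and Setting}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm, $B_2^d$ for its unit ball, and $\norm v_A^2=v^\top Av$. Logarithms are natural. Let $h(\Theta)=\max_{a\in\calA}\inner{a,\Theta}$, and let $x(\Theta)$ be a measurable choice of maximizer. Throughout,
\[
 \tau=\sqrt T/d>1,
\]
so the rate in Theorem~\ref{thm:main} is $(d-1)\sqrt{T\log\tau}$. The notation $\calO(\cdot)$ hides universal constants. The relation $\lesssim$ hides factors that depend only on the parameters $\eps$ and $R$ introduced below, and $C_K$ denotes a constant that may also depend on the parameter $K$. None of these constants depends otherwise on $d$, $T$ or $\calA$.

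\paragraph{Setting.}
We use the model of \citet{wei}. The set $\calA$ is compact. Before round $t$, the adversary uses the history to fix a function $r_t(a)=\inner{a,\theta_t}+b_t$ with values in $[-1,1]$ on $\calA$. The learner draws $a_t$ and observes $y_t=r_t(a_t)$. The rewards are \emph{linear} if $b_t=0$ for all $t$. We write $\E_t$ for expectation given the history and $r_t$, and define
\[
 \Reg_T(a)=\E\sum_{t=1}^T\inner{a-a_t,\theta_t},\qquad
 V(d,T)=\sup_{\calA}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{a\in\calA}\Reg_T(a).
\]

\subsection{Action Set Normalization}

\begin{assumption}\label{ass}
We have $d\ge2$ and $\calA\subseteq RB_2^d$. The learner has a distribution $\nu$ on $\calA$ with mean zero and covariance $I/d$.
\end{assumption}

Invertible affine maps preserve the model. If $\calA$ affinely spans $\R^d$, some affine image of $\calA$ satisfies the assumption with $R=1$, using an optimal design. A barycentric spanner gives $R=4\sqrt d$ \citep[Theorem~2]{wei}. The assumption implies that $R\ge1$ and that the origin is interior to the convex hull of $\calA$. In particular, $h\ge0$. Also $|b_t|=|\E_{a\sim\nu}r_t(a)|\le1$, so $|\inner{a,\theta_t}|\le2$ on $\calA$.

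\section{Self-Consistent Perturbation: Motivation and Central Ideas}

\subsection{Matching the Fisher Information to the Hessian}

Let $\mu$ and $H\succeq0$ be the gradient and Hessian of $\Psi(\cdot,\Sigma)$ at $\Theta$, with $\Sigma$ held fixed. Differentiating the Gaussian density gives the standard identities
\begin{equation}\label{eq:stein}
 \mu=\E[x(\Theta+Z)],\qquad
 \E[Z\,x(\Theta+Z)^\top]=\Sigma H,\qquad
 \nabla_\Sigma\Psi=\tfrac12H .
\end{equation}

\begin{lemma}[Self-consistent covariance]\label{lem:sc}
For every $\Theta$ and $\kappa\ge0$, the function
$\Psi(\Theta,\Sigma)+\frac12(\kappa\tr\Sigma-\log\det\Sigma)$
has a unique minimizer $\Sigma(\Theta,\kappa)\succ0$. This minimizer is the unique solution of \eqref{eq:sc}.
\end{lemma}

Take $\kappa=0$ for the moment, so that $\Sigma H=I$. The middle identity in \eqref{eq:stein} and the Cauchy--Schwarz inequality give
\[
 \Cov(x(\Theta+Z))\succeq H\Sigma H=H .
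\]
This is the inequality that \citet[Theorem~3]{wei} rules out for fixed perturbations. Here it holds with constant one, at every score and on every action set. The same identity shows that
\[
 \E_t[r_t(x(\Theta+Z))\,Z]=\Sigma H\theta_t=\theta_t .
\]
Thus the reward times the perturbation is an unbiased estimator of $\theta_t$.

\subsection{Capping the Variance}

The following heuristic explains why we take $\kappa>0$. With learning rate $\eta$, the regret consists of a penalty of about $\frac1{2\eta}\log\det(\Sigma_{T+1}\Sigma_1^{-1})$ and a stability term of about $\frac\eta2\tr(H\Sigma)$ per round. The choice $\kappa=0$ is wasteful in two ways. First, when the leader is a vertex, $\Sigma$ grows almost like $\norm\Theta^2$, although variance of order $\norm\Theta$ would suffice. Second, the direction of $\Theta$ is counted in both terms, although perturbing along it hardly moves the leader.

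A positive $\kappa$ enforces $\Sigma\preceq I/\kappa$, which addresses the first problem. The next lemma shows that it also addresses the second once $\Theta$ is large.

\begin{lemma}[Effective dimension]\label{lem:deff}
Let $\kappa=\sigma^{-2}>0$ and $\Sigma=\Sigma(\Theta,\kappa)$. Then $\Sigma\preceq\sigma^2I$, and $\deff:=\tr(H\Sigma)=d-\kappa\tr\Sigma$ satisfies
\[
 \deff\le\min\Big\{R\sqrt d\,\sigma,\ \ d-1+\frac{3Rd\sigma^3}{\norm\Theta^2}\Big\}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:gauss}. To exploit the second one, $\kappa$ must fall when the score grows and rise when it shrinks. We cannot pay for each such change, because the adversary can repeat them. We therefore define the potential implicitly, so that the first-order effect of changing $\kappa$ is absorbed into the probability of sampling from $\nu$.

\section{Algorithm Overview}

Fix $\eps\in(0,1/3]$ and $K\ge1$, and put $n=(1+\eps)(d-1)$. For $g\ge1$, define
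\[
 k(g)=\Big(\frac Kg\Big)^{1+\eps}+\frac1\tau,\qquad
 F(g)=d\int_1^g\Big(1+\frac{k(s)}\eps\Big)\mathrm ds+\frac n2\log\frac{k(1)}{k(g)} .
\]
We will use $\kappa=k(g)/d$. The relative entropy of $\calN(0,\Sigma)$ with respect to $\calN(0,I/\kappa)$ is
\[
 D(\Sigma,\kappa)=\tfrac12\big(\kappa\tr\Sigma-d-\log\det(\kappa\Sigma)\big)\ge0 .
\]
The \emph{level} $g(\Theta)$ of a score is the solution $g\ge1$ of
\begin{equation}\label{eq:level}
 \min_{\Sigma\succ0}\big\{\Psi(\Theta,\Sigma)+D(\Sigma,k(g)/d)\big\}=F(g).
\end{equation}
The minimizer here is $\Sigma(\Theta,k(g)/d)$. Finally, let $\omega_\Sigma(g)=F(g)-D(\Sigma,k(g)/d)$. Its derivative is
\begin{equation}\label{eq:omega}
 \omega_\Sigma'(g)=d\Big(1+\frac{k(g)}\eps\Big)
 +\frac{|k'(g)|}{2k(g)}\Big(n-d+\frac{k(g)}d\tr\Sigma\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{FTPL with self-consistent Gaussian perturbations}\label{alg}
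\textbf{Inputs:} $\calA$, $\nu$, parameters $\eps$ and $K$, learning rate $\eta=\sqrt{(\log\tau)/T}$.\;
$\Theta_1\gets0$.\;
\For{$t=1,\dots,T$}{
 $g_t\gets g(\Theta_t)$,\quad $k_t\gets k(g_t)$,\quad
 $\Sigma_t\gets\Sigma(\Theta_t,k_t/d)$,\quad $p_t\gets d/\omega'_{\Sigma_t}(g_t)$.\;
 \eIf{a coin with bias $p_t$ lands heads}{
  Draw $Z_t\sim\calN(0,\Sigma_t)$, play $a_t=x(\Theta_t+Z_t)$, and set $\thetahat_t\gets y_tZ_t/p_t$.\;
 }{
  Play $a_t\sim\nu$ and set $\thetahat_t\gets k_ty_t\Sigma_ta_t/(1-p_t)$.\;
 }
 $\Theta_{t+1}\gets\Theta_t+\eta\thetahat_t$.\;
}
\end{algorithm}

The only state of Algorithm~\ref{alg} is the vector $\Theta_t$. Rounds that sample from $\nu$ estimate the part of $\theta_t$ that the cap hides from $y_tZ_t$. The next two lemmas show that the algorithm is well defined and describe its estimator. They are proved in Appendix~\ref{app:alg}.

\begin{lemma}[Level]\label{lem:level}
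Equation~\eqref{eq:level} has a unique solution. There is $K_0=K_0(\eps,R)$ such that, for $K\ge K_0$, the quantities computed at any score satisfy
\[
 \deff\le n,\qquad 1+\frac k\eps\le\frac1p\le C_K .
\]
\end{lemma}

We assume $K\ge K_0$ from now on.

\begin{lemma}[Estimator]\label{lem:est}
In every round,
\[
 \E_t\thetahat_t=\theta_t,\qquad
 \E_t[\thetahat_t\thetahat_t^\top]\preceq\frac{1+\eps}{p_t}\Sigma_t,\qquad
 \E_t\norm{\thetahat_t}_{\Sigma_t^{-1}}^4\le C_K\,d\sqrt T .
\]
\end{lemma}

\section{Regret Decomposition}

Our potential is $\Phi(\Theta)=d\cdot g(\Theta)$. Let $\mu_t$ and $H_t$ be the values of $\mu$ and $H$ at $(\Theta_t,\Sigma_t)$, and define the stability term
\[
 A_t=\Phi(\Theta_{t+1})-\Phi(\Theta_t)-\eta\inner{p_t\mu_t,\thetahat_t}.
\]
Since $\E_ta_t=p_t\mu_t$ and $\thetahat_t$ is unbiased,
\begin{equation}\label{eq:tele}
 \E\Phi(\Theta_{T+1})=\Phi(0)+\eta\,\E\sum_t\inner{a_t,\theta_t}+\sum_t\E A_t .
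\end{equation}

\begin{lemma}[Penalty]\label{lem:pen}
We have $\Phi(0)\lesssim d$, and for every $\Theta$,
\[
 h(\Theta)\le\Big(1+\frac1{\eps\tau}\Big)\Phi(\Theta)+\frac n2\log\tau+C_Kd .
\]
\end{lemma}

The proof is in Appendix~\ref{app:alg}. For $a\in\calA$, unbiasedness gives
$\eta\,\E\sum_t\inner{a,\theta_t}=\E\inner{a,\Theta_{T+1}}\le\E h(\Theta_{T+1})$.
Combining this with Lemma~\ref{lem:pen}, equation~\eqref{eq:tele} and $\inner{a_t,\theta_t}\le2$ yields
\begin{equation}\label{eq:dec}
 \eta\,\Reg_T(a)\le\frac n2\log\tau+\Big(1+\frac1{\eps\tau}\Big)\sum_t\E A_t+\frac{2\eta T}{\eps\tau}+C_Kd .
\end{equation}

\section{Stability Analysis and Final Regret Bound}

\subsection{Bounding $A_t$}

We need a second-order expansion that loses no constant factor in its quadratic term. We first expand $\Psi$ at a fixed covariance and then transfer the result to $\Phi$. The proofs are in Appendices~\ref{app:gauss} and~\ref{app:alg}.

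\begin{lemma}\label{lem:taylor}
Suppose $0\prec\Sigma\preceq\sigma^2I$. For every $v\in\R^d$, with $\rho=\norm v_{\Sigma^{-1}}$,
\[
 \Psi(\Theta+v,\Sigma)-\Psi(\Theta,\Sigma)
 \le\inner{\mu,v}+\frac{e^\eps}2v^\top Hv+\frac{R\sigma\rho^4}{\eps^2}.
\]
\end{lemma}

\begin{theorem}[Stability]\label{thm:stab}
Let $\Sigma,p,\mu,H$ be the quantities computed at the score $\Theta$. For every $v\in\R^d$, with $\rho=\norm v_{\Sigma^{-1}}$,
\[
 \Phi(\Theta+v)-\Phi(\Theta)-p\inner{\mu,v}-\frac{e^\eps p}2v^\top Hv
 \ \lesssim\ \frac{p\rho^2}K+T^{1/4}\rho^4 .
\]
\end{theorem}

\subsection{Final Regret Bound and Parameter Choices}

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1/3]$ and $R\ge1$, there are $K$ and $\tau_0$, depending only on $\eps$ and $R$, with the following property. Under Assumption~\ref{ass}, if $\tau\ge\tau_0$, then Algorithm~\ref{alg} satisfies, for every $a\in\calA$,
\[
 \Reg_T(a)\le(1+\calO(\eps))(d-1)\sqrt{T\log\tau}.
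\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:stab} with $v=\eta\thetahat_t$. By Lemmas~\ref{lem:level} and~\ref{lem:est},
\[
 \E_tA_t-\frac{e^\eps(1+\eps)}2\eta^2n
 \ \lesssim\ \eta^2d\Big(\frac1K+C_K\eta^2T^{3/4}\Big).
\]
Here $\eta^2T^{3/4}\le T^{-1/4}\log T$ and $T\ge\tau^2$. Choosing first $K$ and then $\tau_0$ large enough gives
\[
 \sum_t\E A_t\le(1+\calO(\eps))\frac{d-1}2\log\tau .
\]
Substitute this into \eqref{eq:dec}. The last two terms there equal $2d\sqrt{\log\tau}/\eps+C_Kd$. After enlarging $\tau_0$, their sum is at most $\eps(d-1)\log\tau$, and $1/(\eps\tau)\le\eps$. Hence $\eta\Reg_T(a)\le(1+\calO(\eps))(d-1)\log\tau$. Dividing by $\eta$ proves the claim.
\end{proof}

The radius $R$ affects only $K$ and $\tau_0$. For fixed $d$, a barycentric spanner therefore gives the same leading term as an optimal design.

\section{A Matching Lower Bound}

\subsection{The Hard Instance}

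Fix a sufficiently small $\delta\in(0,1/10]$. A $\pm1$ observation with mean near zero has Fisher information close to one. A linear reward cannot be $\pm1$-valued on a ball, but the following noise behaves in nearly the same way.

\begin{lemma}[Noise]\label{lem:noise}
There are a random variable $\xi\in[-1,1]$, a bounded function $\chi$ and a number $s_0>0$, all depending only on $\delta$, such that $\E\xi=0$ and $\E\chi(\xi)=1$, and the following holds. For $|s|\le s_0$, the variable $\xi+s\chi(\xi)$ lies in $[-1,1]$. Its density $q_s(y)$ is positive and smooth in $(s,y)$ on this range, and its Fisher information about $s$ is at most $1+\delta$.
\end{lemma}

Let $\calA=e_d+\delta B_2^d$, and write $a_t=e_d+\delta z_t$ with $\norm{z_t}\le1$. Put $\lambda_j=(1+\delta^2)^{j-1}/\tau$, and let $L$ be the largest index with $\lambda_L\le\delta s_0/2$. Split time into $L$ blocks of length $N=\lfloor T/L\rfloor$, and use $\theta_t=0$ in the leftover rounds. Since $T\ge\tau^2$, for $\tau$ large in terms of $\delta$ we have
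\begin{equation}\label{eq:blocks}
 \delta^2L\ge(1-\delta)\log\tau,\qquad LN\ge(1-\delta)T .
\end{equation}

Let $f_r(y)=r^{-1}\cos^2(\pi y/(2r))$ on $[-r,r]$. This density vanishes at the endpoints and has Fisher information $\pi^2/r^2$. Before the game, draw the following independently:
\begin{itemize}
\item a vector $w\in\R^{d-1}$ with i.i.d.\ coordinates of density $f_{\delta/\sqrt{d-1}}$;
\item scalars $\beta_1,\dots,\beta_L$ of density $f_\delta$;
\item copies $\xi_1,\dots,\xi_T$ of $\xi$.
\end{itemize}
Let $u=(w,\sqrt{1-\norm w^2})$. For $t$ in block $j$, set
\[
 \theta_t=\frac1{1+\delta}\Big(\xi_te_d+\chi(\xi_t)\frac{\lambda_je^{\beta_j}}\delta u\Big).
\]
Then, for every $a\in\calA$,
\begin{equation}\label{eq:obs}
 \inner{a,\theta_t}=\frac{\inner{a,e_d}}{1+\delta}\big(\xi_t+s_j(a)\chi(\xi_t)\big),\qquad
 s_j(a)=\frac{\lambda_je^{\beta_j}}\delta\cdot\frac{\inner{a,u}}{\inner{a,e_d}} .
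\end{equation}
Since $0<s_j(a)\le2\lambda_j/\delta\le s_0$, all rewards lie in $[-1,1]$. The comparator is $a^\star=e_d+\delta u$.

\subsection{Information and Regret}

Fix a deterministic learner. Let $\widehat u_j$ be the conditional mean of $u$ given the observations in the first $j$ blocks. Define the estimation error and the amount of exploration by
\[
 E_j=\E\norm{u-\widehat u_j}^2,\qquad
 X_j=\sum_{t\in\text{block }j}\E\norm{z_t-\widehat u_{j-1}}^2 .
\]
Because the scale $e^{\beta_j}$ is unknown, repeatedly playing the current estimate reveals almost nothing about $u$. The next lemma makes this precise. It is proved, together with Lemma~\ref{lem:noise}, in Appendix~\ref{app:lower}.

\begin{lemma}[Information]\label{lem:info}
There are a universal constant $C_0$ and a number $\iota=1+\calO(\delta)$ such that $E_j\ge(d-1)^2/J_j$ for all $j\le L$, where
\[
 J_0=\pi^2(d-1)^2/\delta^2,\qquad J_j=J_{j-1}+C_0+\iota\lambda_j^2X_j .
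\]
\end{lemma}

\begin{theorem}\label{thm:lower}
There is $\tau_0=\tau_0(\delta)$ such that the following holds for $d\ge2$ and $\tau\ge\tau_0$. For every learner on $e_d+\delta B_2^d$, there are a fixed sequence of linear rewards in $[-1,1]$ and a comparator $a^\star$ with
\[
 \Reg_T(a^\star)\ge(1-\calO(\delta))(d-1)\sqrt{T\log\tau}.
\]
\end{theorem}

\begin{proof}
By averaging, it suffices to bound the expected regret of a deterministic learner on the random instance. Below, $C_\delta$ denotes a constant that depends only on $\delta$. The noise $\xi_t$ is independent of $(z_t,u,\beta_j)$, and $1-\inner{z_t,u}\ge\frac12\norm{z_t-u}^2$. The expected regret is therefore at least $(1-2\delta)Q/2$, where
\[
 Q=\sum_{j=1}^L\lambda_j\sum_{t\in\text{block }j}\E\norm{z_t-u}^2 .
\]

For $t$ in block $j$, orthogonality of conditional expectations gives
\[
 \E\norm{z_t-u}^2=\E\norm{z_t-\widehat u_j}^2+E_j,\qquad
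 \E\norm{\widehat u_j-\widehat u_{j-1}}^2=E_{j-1}-E_j .
\]
Using $\norm{y+y'}^2\ge(1-\delta)\norm y^2-\norm{y'}^2/\delta$, we obtain
\[
 Q\ge\sum_j\lambda_j\Big((1-\delta)X_j+NE_j-\frac N\delta(E_{j-1}-E_j)\Big).
\]
Summation by parts and $E_0\le1$ show that
$\sum_j\lambda_j(E_{j-1}-E_j)\le\lambda_1+\delta^2\sum_j\lambda_jE_j$.
Also $N\lambda_1\le d\sqrt T$. Hence
\begin{equation}\label{eq:Q}
 Q\ge(1-\delta)\sum_j\lambda_j(X_j+NE_j)-C_\delta d\sqrt T .
\end{equation}

A second summation by parts gives
\[
 \iota\sum_j\lambda_jX_j=\sum_j\frac{J_j-J_{j-1}-C_0}{\lambda_j}
 \ge\frac{\delta^2}{1+\delta^2}\sum_j\frac{J_j}{\lambda_j}-C_\delta d\sqrt T,
\]
because $J_0/\lambda_1+C_0\sum_j1/\lambda_j\le C_\delta d^2\tau=C_\delta d\sqrt T$. Insert this and Lemma~\ref{lem:info} into \eqref{eq:Q}. By the AM--GM inequality,
\begin{align*}
 Q&\ge(1-\calO(\delta))\sum_j\Big(\frac{\delta^2J_j}{\lambda_j}+\frac{N(d-1)^2\lambda_j}{J_j}\Big)-C_\delta d\sqrt T\\
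 &\ge(1-\calO(\delta))\,2(d-1)\,\delta L\sqrt N-C_\delta d\sqrt T .
\end{align*}
By \eqref{eq:blocks}, $\delta L\sqrt N\ge(1-\delta)\sqrt{T\log\tau}$. The term $C_\delta d\sqrt T$ is absorbed when $\tau_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let $d'\le d$ be the affine dimension of $\calA$. If $d'\ge2$, apply Theorem~\ref{thm:upper} in dimension $d'$ with $R=1$, and note that $(y-1)^2\log(\sqrt T/y)$ increases on $[2,d]$ when $\tau\ge e$. If $d'\le1$, the problem reduces to at most two arms, and the regret is $\calO(\sqrt T)$ \citep{auer}.
\end{proof}

\section{Open Problems}

Three questions remain. First, the constant for an individual action set is unknown. With affine rewards, the ball attains the largest possible value, while a fixed polytope has regret of order $\sqrt T$. We do not know which geometric invariant interpolates between them. Second, for $\kappa>0$, equation~\eqref{eq:sc} is a strongly convex problem in $\Sigma^{1/2}$, and each stochastic gradient costs one linear optimization call. Can its solution be tracked with a few calls per round without losing the constant? Third, our upper bound is for pseudo-regret. Against an adaptive adversary, regret to the best action in hindsight may have a larger leading term.

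\section*{AI Disclosure}
This paper, including its proofs, was produced by Claude. It has not been independently verified.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2008)]{scrible} J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. \emph{COLT}, 2008.
\bibitem[Abernethy et~al.(2014)]{smoothing} J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem[Auer et~al.(2002)]{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Bubeck et~al.(2012)]{bubeck} S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.
\bibitem[Cesa-Bianchi et~al.(1997)]{cesa} N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. \emph{J. ACM}, 1997.
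\bibitem[Challis and Barber(2013)]{challis} E. Challis, D. Barber. Gaussian Kullback--Leibler approximate inference. \emph{JMLR}, 2013.
\bibitem[Dani et~al.(2008)]{dani} V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. \emph{NIPS 20}, 2008.
\bibitem[Flaxman et~al.(2005)]{flaxman} A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem[Giannopoulos and Milman(2000)]{gm} A. Giannopoulos, V. Milman. Extremal problems and isotropic positions of convex bodies. \emph{Israel J. Math.}, 2000.
\bibitem[Gill and Levit(1995)]{gill} R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem[Hazan and Karnin(2016)]{hazan} E. Hazan, Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. \emph{JMLR}, 2016.
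\bibitem[Keskin and Zeevi(2014)]{keskin} N. B. Keskin, A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Oper. Res.}, 2014.
\bibitem[L\'evy et~al.(2026)]{levy} L. L\'evy, J.-L. Valeau, A. Akhavan, P. Rebeschini. Self-concordant perturbations for linear bandits. \emph{COLT}, 2026. arXiv:2510.24187.
\bibitem[Li et~al.(2019)]{li} Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}, 2019.
\bibitem[Opper and Archambeau(2009)]{opper} M. Opper, C. Archambeau. The variational Gaussian approximation revisited. \emph{Neural Comput.}, 2009.
\bibitem[Rusmevichientong and Tsitsiklis(2010)]{rt} P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. \emph{Math. Oper. Res.}, 2010.
\bibitem[Shamir(2015)]{shamir} O. Shamir. On the complexity of bandit linear optimization. \emph{COLT}, 2015.
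\bibitem[Wei(2026)]{wei} C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
\bibitem[Zimmert and Lattimore(2022)]{zl} J. Zimmert, T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. \emph{COLT}, 2022.
\end{thebibliography}

\appendix

\section{Other Related Work}\label{app:related}

\paragraph{Perturbations and estimators.}
The view of FTPL as a smoothing of $h$ is due to \citet{smoothing}. Relating its stability to Fisher information, and adapting the covariance in linear bandits, are ideas of \citet{wei}. Equation~\eqref{eq:sc} is the covariance condition of Gaussian variational inference \citep{opper}, whose objective is convex in a square root of the covariance \citep{challis}. For $\Theta=0$ and $\kappa=0$, it describes the minimal mean width position of a convex body \citep{gm}. Estimators that multiply the reward by a random direction appear in \citet{flaxman} and \citet{scrible}, where the direction perturbs the action. In our algorithm it perturbs the score. \citet{zl} regularize with a log-determinant defined through the action distribution, whereas ours is defined through the perturbation.

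\paragraph{Lower bounds.}
\citet{rt} quantify the conflict between exploration and estimation on a sphere. \citet{shamir} shows that translating the ball can raise its adversarial regret to order $d\sqrt T$. \citet{keskin} use the van Trees inequality \citep{gill} to lower-bound regret in dynamic pricing. \citet{li} obtain a logarithmic factor from a multi-stage construction in which the action sets change over time. The function $\chi$ in Lemma~\ref{lem:noise} is a normalized Stein kernel.

\section{Proofs of Lemmas~\ref{lem:sc}, \ref{lem:deff} and~\ref{lem:taylor}}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:sc}]
Let $S=\Sigma^{1/2}$ and $G\sim\calN(0,I)$. The objective equals
\[
 \E h(\Theta+SG)+\frac\kappa2\tr S^2-\log\det S,
\]
which is strictly convex in $S\succ0$. For some $r>0$ we have $h\ge r\norm\cdot$, so by symmetry the first term is at least $r\E\norm{SG}$. The objective thus tends to infinity as $S$ becomes singular or unbounded. It therefore has exactly one stationary point, which is its minimizer. The map $S\mapsto S^2$ is a diffeomorphism of the positive definite cone, and by \eqref{eq:stein} stationarity in $\Sigma$ is \eqref{eq:sc}.
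\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deff}]
Equation~\eqref{eq:sc} and $H\succeq0$ give $\Sigma\preceq\sigma^2I$ and $\tr(H\Sigma)=d-\kappa\tr\Sigma$. By \eqref{eq:stein},
$\deff=\E\inner{x(\Theta+Z),Z}\le R\sqrt d\,\sigma$.

For the second bound, note that $h$ is positively homogeneous, so $(\nabla_\Theta\Psi)(c\Theta,c^2\Sigma)$ does not depend on $c>0$. Differentiating at $c=1$ gives
\[
 H\Theta=-\E\big[x(\Theta+Z)(\norm Z^2_{\Sigma^{-1}}-d)\big].
\]
The factor $\norm Z_{\Sigma^{-1}}^2-d$ has mean zero and variance $2d$. By optimality of the two leaders,
\[
 0\le h(\Theta)-\inner{x(\Theta+Z),\Theta}\le\inner{x(\Theta+Z)-x(\Theta),Z}\le2R\norm Z .
\]
Hence the Cauchy--Schwarz inequality yields
\[
 \Theta^\top H\Theta
 =\E\big[(h(\Theta)-\inner{x(\Theta+Z),\Theta})(\norm Z^2_{\Sigma^{-1}}-d)\big]
 \le2R\sqrt d\,\sigma\cdot\sqrt{2d}\le3Rd\sigma .
\]
Let $h_1\le\dots\le h_d$ be the eigenvalues of $H$. Then $h_1\le3Rd\sigma/\norm\Theta^2$, and
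$\deff=\sum_ih_i/(h_i+\kappa)\le d-1+\sigma^2h_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Assume $v\ne0$. Write $Z=Gv/\rho+Z'$, where $G=v^\top\Sigma^{-1}Z/\rho$ is a standard normal variable independent of $Z'$. The function $f(z)=\E h(\Theta+Z'+zv/\rho)$ is convex. It is $R\sigma$-Lipschitz because $\norm v\le\sigma\rho$. Thus $f''$ is a nonnegative measure of mass at most $2R\sigma$. Let $\varphi$ be the standard normal density, and put $\psi(s)=\Psi(\Theta+sv/\rho,\Sigma)=\E f(s+G)$. Then
\[
 \psi''(s)=\int\varphi(z-s)\,f''(\mathrm dz).
\]

We claim that $\varphi(y)\le e^\eps\varphi(y+s)+2s^2/\eps^2$ for all $y\in\R$ and $s\ge0$. If $ys+s^2/2\le\eps$, the first term suffices. If $s\ge\eps$, the second term suffices. In the remaining case $y>\eps/(2s)$, and so $\varphi(y)\le1/(2y^2)\le2s^2/\eps^2$.

The claim implies $\psi''(s)\le e^\eps\psi''(0)+4R\sigma s^2/\eps^2$. Integrate twice over $[0,\rho]$, and use $\rho\psi'(0)=\inner{\mu,v}$ and $\rho^2\psi''(0)=v^\top Hv$.
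\end{proof}

\section{Proofs of Lemmas~\ref{lem:level}, \ref{lem:est}, \ref{lem:pen} and Theorem~\ref{thm:stab}}\label{app:alg}

Write $k=k(g)$ and $\sigma^2=d/k$. For $g\ge1$, the definition of $k$ gives
\begin{equation}\label{eq:k}
 |k'|\le2k/g,\qquad 0\le k''\le4k/g^2,\qquad k\ge g^{-4/3},\qquad \sigma^2\le d\tau=\sqrt T .
\end{equation}
Since $n-d\ge-1$ and $d\ge2$, equation~\eqref{eq:omega} implies, for every $\Sigma\succ0$,
\begin{equation}\label{eq:slope}
 \omega'_\Sigma(g)\ge d(1+k/\eps)-1\ge\frac d2(1+k).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $W(g)$ be the left side of \eqref{eq:level}. It is continuous, because the minimum in Lemma~\ref{lem:sc} is a finite concave function of $\kappa>0$. Jensen's inequality and the choice $\Sigma=\sigma^2I$ give
\begin{equation}\label{eq:W}
 0\le h(\Theta)\le W(g)\le R\norm\Theta+Rd/\sqrt k .
\end{equation}
By \eqref{eq:slope}, the function $W(g)-F(g)=\min_\Sigma\{\Psi(\Theta,\Sigma)-\omega_\Sigma(g)\}$ is strictly decreasing. It is nonnegative at $g=1$ and tends to $-\infty$, so it has a unique zero. At that zero,
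\begin{equation}\label{eq:g}
 d(g-1)\le F(g)=W(g)\le R\norm\Theta+Rd/\sqrt k .
\end{equation}

If $k\ge4R^2$, Lemma~\ref{lem:deff} gives $\deff\le Rd/\sqrt k\le d/2\le n$.

Suppose instead that $k<4R^2$, and put $z=g/K$. From $z^{-(1+\eps)}\le k$ we get $z\ge1/(4R^2)$. Since $3(1+\eps)/4\le1$, each of $1$, $k^{-1/2}$ and $k^{-3/4}$ is $\lesssim z=g/K$. For large $K$, inequality~\eqref{eq:g} therefore forces $R\norm\Theta\ge dg/2$. Lemma~\ref{lem:deff} now gives
\[
 \deff-(d-1)\le\frac{12R^3\sqrt d}{k^{3/2}g^2}\lesssim\frac{\sqrt d}{K^2}.
\]
Thus $\deff\le n$ once $K\ge K_0(\eps,R)$.

Finally, at the self-consistent covariance, \eqref{eq:omega} reads
\[
 \frac1p=1+\frac k\eps+\frac{|k'|}{2kd}(n-\deff).
\]
The last term lies in $[0,2]$, and $k\le K^2+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
We drop the index $t$. Both $Z$ and $\nu$ have mean zero, so the intercept does not contribute to the mean. By \eqref{eq:stein} and \eqref{eq:sc},
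\[
 \E\thetahat=\Sigma H\theta+k\Sigma\Cov(\nu)\theta=\Sigma\Big(H+\frac kdI\Big)\theta=\theta .
\]
Lemma~\ref{lem:level} gives $k/(1-p)\le\eps/p$. Using $|y|\le1$ and $\Sigma\preceq(d/k)I$,
\[
 \E[\thetahat\thetahat^\top]\preceq\frac\Sigma p+\frac{k^2\Sigma^2}{(1-p)d}
 \preceq\Big(\frac1p+\frac k{1-p}\Big)\Sigma\preceq\frac{1+\eps}p\Sigma .
\]
In the same way,
\[
 \E\norm\thetahat^4_{\Sigma^{-1}}\le\frac{d(d+2)}{p^3}+\frac{R^4d^2k^2}{(1-p)^3}
 \le\frac{d^2}{p^3}\Big(2+\frac{R^4}k\Big)\le C_Kd^2\tau=C_Kd\sqrt T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pen}]
At $\Theta=0$, inequalities \eqref{eq:g} and \eqref{eq:k} give $g-1\le Rg^{2/3}$, so $g\lesssim1$. For general $\Theta$, inequality~\eqref{eq:W} and the definition of $F$ give
\[
 h(\Theta)\le F(g)\le dg+\frac{dg}{\eps\tau}+\frac{dK^{1+\eps}}{\eps^2}+\frac n2\log\big(\tau k(1)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
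Let $g=g(\Theta)$ and $\omega=\omega_\Sigma$, so that $\omega(g)=\Psi(\Theta,\Sigma)$. Put
$\Delta=\Psi(\Theta+v,\Sigma)-\Psi(\Theta,\Sigma)$. Since $h$ is $R$-Lipschitz,
\begin{equation}\label{eq:Delta}
 \Delta^2\le R^2\norm v^2\le R^2(d/k)\rho^2 .
\end{equation}
We have $\omega(1)\le0\le\Psi$. By \eqref{eq:slope}, there is a unique $g_+\ge1$ with $\omega(g_+)=\Psi(\Theta+v,\Sigma)$, and it satisfies $|g_+-g|\le2|\Delta|/d$. Using the same $\Sigma$ as a candidate in \eqref{eq:level} at $\Theta+v$ shows that $g(\Theta+v)\le g_+$. Therefore
\[
 \Phi(\Theta+v)-\Phi(\Theta)\le p\Delta+\mathcal E,\qquad
 \mathcal E:=d(g_+-g)-p\Delta .
\]
Lemma~\ref{lem:taylor} and $\sigma\le T^{1/4}$ bound $p\Delta$ as required. It remains to show that $\mathcal E\lesssim p\rho^2/K+\rho^4$.

\emph{Small increments.} Suppose $|\Delta|\le dg/4$. Every $s$ between $g$ and $g_+$ lies in $[g/2,3g/2]$, so $k(s)\in[k/4,4k]$. Hence \eqref{eq:slope} gives $|g_+-g|\lesssim|\Delta|/(d(1+k))$. By \eqref{eq:k} and $\tr\Sigma\le d^2/k$,
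\[
 |\omega''(s)|=\Big|\frac{d\,k'(s)}\eps-\frac{n-d}2(\log k)''(s)-\frac{k''(s)}{2d}\tr\Sigma\Big|
 \lesssim d\Big(\frac kg+\frac1{g^2}\Big).
\]
Since $\omega'(g)=d/p$, Taylor's theorem gives, for one such $s$,
\[
 \mathcal E=-\frac p2\omega''(s)(g_+-g)^2\lesssim\frac{p\Delta^2}d\cdot\frac{k/g+1/g^2}{(1+k)^2}.
\]
The last fraction is at most $2k/K$. For $g\le K$ this follows from $k\ge K/g\ge1$, and for $g\ge K$ it follows from $k\ge K^2/g^2$. Now \eqref{eq:Delta} yields $\mathcal E\lesssim p\rho^2/K$.

\emph{Large increments.} Suppose $|\Delta|>dg/4$. By \eqref{eq:Delta} and $k^2g^3\ge1$,
\[
 \mathcal E\le3|\Delta|\le\frac{192\Delta^4}{(dg)^3}\lesssim\frac{\rho^4}{d\,k^2g^3}\le\rho^4 .\qedhere
\]
\end{proof}

\section{Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:info}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\xi$ have density $q(y)\propto\cosh(my)$ on $[-1,1]$. Choose $m$ large enough that its variance $v$ exceeds $1/(1+\delta)$. Define
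\[
 \chi(y)=\frac1{v\,q(y)}\int_y^1z\,q(z)\,\mathrm dz .
\]
This function is smooth and vanishes at $\pm1$. Fubini's theorem gives $\E\chi(\xi)=v^{-1}\E[\xi(\xi+1)]=1$.

For small $|s|$, the map $y\mapsto y+s\chi(y)$ is a diffeomorphism of $[-1,1]$, and
\[
 q_s(y+s\chi(y))\,(1+s\chi'(y))=q(y).
\]
Thus $q_s$ is positive and jointly smooth. At $s=0$ we get $\partial_sq_s=-(q\chi)'=yq/v$, so the Fisher information there is $1/v<1+\delta$. Continuity in $s$ provides $s_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Fix $\ell\le L$. By \eqref{eq:obs}, observing $y_t$ in block $j$ is equivalent to observing $o_t=\xi_t+s_j(a_t)\chi(\xi_t)$. Let $P_0$ be the density of $w$. The joint density of $w$, $\beta_1,\dots,\beta_\ell$ and the observations in the first $\ell$ blocks is
\[
 P=P_0(w)\prod_{j\le\ell}\Big(f_\delta(\beta_j)\prod_{t\in\text{block }j}q_{s_j(a_t)}(o_t)\Big).
\]
In this formula, $a_t$ and $\widehat u_j$ are functions of the observations alone. Put $\bar a_j=e_d+\delta\widehat u_{j-1}\in\calA$, and define
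\[
 c(a)=\nabla_w\log\inner{a,u},\qquad
 S=\nabla_w\log P-\sum_{j\le\ell}c(\bar a_j)\,\partial_{\beta_j}\log P .
\]

\emph{Integration by parts.} Let $\widehat w$ consist of the first $d-1$ coordinates of $\widehat u_\ell$. The density $P$ vanishes on the boundary of the range of each parameter. Hence $\E\inner{\widehat w-w,\nabla_w\log P}=d-1$. When $w$ and the observations are fixed, $\inner{\widehat w-w,c(\bar a_j)}$ does not depend on $\beta_j$, so the remaining terms of $S$ contribute zero. By the Cauchy--Schwarz inequality,
\[
 (d-1)^2\le\E\norm{\widehat w-w}^2\ \E\norm S^2\le E_\ell\ \E\norm S^2 .
\]

\emph{Expanding the score.} We have $\nabla_w\log s_j(a)=c(a)$ and $\partial_{\beta_j}\log s_j(a)=1$. Therefore
\[
 S=\nabla\log P_0(w)-\sum_{j\le\ell}c(\bar a_j)(\log f_\delta)'(\beta_j)
 +\sum_{j\le\ell}\sum_{t\in\text{block }j}s_j(a_t)\big(c(a_t)-c(\bar a_j)\big)\,
 \partial_s\log q_s(o_t)\big|_{s=s_j(a_t)} .
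\]
Reveal $w$, then $\beta_1$, then the observations of block 1, then $\beta_2$, and so on. In this order the summands are martingale differences, so their second moments add. The first summand contributes $J_0$.

\emph{Bounding the other summands.} The Jacobian $U=\partial u/\partial w$ satisfies $U^\top u=0$ and $\norm U_{\mathrm{op}}\le(1-\delta^2)^{-1/2}$. For $a\in\calA$ we have $\norm{a-u}\le3\delta$ and $\inner{a,u}\ge1-2\delta$. Thus
\[
 c(a)=\frac{U^\top(a-u)}{\inner{a,u}}
\]
has norm $\calO(\delta)$. Each summand involving $(\log f_\delta)'$ therefore contributes at most $\calO(\delta^2)\pi^2/\delta^2\le C_0$.

The derivative of $c$ in $a$ is $(U^\top-c(a)u^\top)/\inner{a,u}$, which has operator norm at most $1+\calO(\delta)$. Since $\calA$ is convex,
\[
 \norm{c(a_t)-c(\bar a_j)}\le(1+\calO(\delta))\,\delta\norm{z_t-\widehat u_{j-1}}.
\]
Also $s_j(a_t)\le(1+\calO(\delta))\lambda_j/\delta$. By Lemma~\ref{lem:noise}, the observations of block $j$ contribute at most $\iota\lambda_j^2X_j$, with $\iota=1+\calO(\delta)$. Summing gives $\E\norm S^2\le J_\ell$.
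\end{proof}

\end{document}
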